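# CLOSED FORMS FOR MEANS OF HOMOGENEOUS NORMALIZED RANDOM MEASURES WITH INDEPENDENT INCREMENTS

Claude

*Autonomous unpublished manuscript*

The distribution function of the mean of a normalized stable subordinator depends on the parameter measure only through finitely many integrals. So does a Stieltjes transform of the mean of a Dirichlet process. We determine all driftless subordinators with infinite Lévy measure for which such formulae exist, the total mass being fixed. For the distribution function, and even for the equation defining one quantile, this happens exactly when the Lévy density is an exponential polynomial in the logarithm of the jump size. A single estimating equation for a quantile characterizes the stable case. For the expectation of a function of the mean that is smooth and not a polynomial, or bounded on the line and not almost everywhere constant, the Dirichlet process is the only further case. All real analytic functions that admit such a formula are listed.

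*AMS 2020 subject classifications.* Primary 60G57; secondary 62E10, 62F15.

*Key words and phrases.* Dirichlet process, Markov–Krein identity, means of random probability measures, M-quantiles, stable subordinator.

**1. Introduction.** Regazzini, Lijoi and Prünster (2003), henceforth RLP, expressed the distribution function (d.f.) $\mathbb F_\alpha$ of the mean $M$ of a normalized random measure with independent increments (RMI) as an inversion integral. In general it involves a continuum of integrals of the parameter measure $\alpha$, one for each frequency. For the $\gamma$-stable subordinator only two survive, and formula (10) of RLP reads

$$\mathbb F_\alpha(\sigma)=\frac12-\frac1{\pi\gamma}\arctan\left(\frac{\int\operatorname{sgn}(x-\sigma)|x-\sigma|^\gamma\alpha(dx)}{\int|x-\sigma|^\gamma\alpha(dx)}\tan\frac{\pi\gamma}2\right).\tag{1}$$

No such reduction appears in their other example, a generalization of the Dirichlet process. We ask whether one could exist and, more generally, which Lévy measures allow one. The question has two forms.

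1. When is the d.f. of the mean, or at least one of its quantiles, governed by finitely many integrals of $\alpha$?
2. When is this true of some integral transform $E[k(M)]$?

Both are answered here for homogeneous normalized RMIs. The integrals and the shape of the formula are left unspecified.

Formulae of this kind have a long history. The stable case goes back to Lamperti (1958) and Barlow, Pitman and Yor (1989). The Dirichlet process satisfies the Markov–Krein identity of Cifarelli and Regazzini (1990); see also Lijoi and Regazzini (2004). Its two-parameter version is used by James, Lijoi and Prünster (2008), and Dolera and Favaro (2026) extend it to the mean and variance jointly. For general normalized RMIs, the available expressions retain a continuum of integrals; see Lijoi and Prünster (2009) and James, Lijoi and Prünster (2010).

The closest converse results known to us concern a prescribed factorization. The two-parameter family is characterized by a product form of its partition probabilities [Kerov (2006)], and Pitman (2018) explains how this form produces the transform of the mean. The same family is essentially characterized by the independence of a size-biased atom from the normalized remainder [Gnedin, Haulk and Pitman (2010)]. For gamma and stable subordinators this independence is treated by Perman, Pitman and Yor (1992). Proposition A2 below can be read as a version of that characterization, for subordinators, with a joint law of arbitrary finite rank in place of independence. We know of no earlier result that rules out formulae of unspecified shape.

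Section 2 defines closed forms and the relevant class of Lévy measures. Sections 3 and 4 answer the two questions, and Section 5 contains examples. The proofs are in the Appendix.

**2. Preliminaries and basic definitions.** Throughout, $\rho$ is a measure on $(0,\infty)$ with $\int(1\wedge v)\rho(dv)<\infty$ and $\rho((0,\infty))=\infty$. Its Laplace exponent

$$\psi(z)=\int_{(0,\infty)}(1-e^{-zv})\rho(dv),\qquad\operatorname{Re}z\ge0,$$

is continuous, holomorphic for $\operatorname{Re}z>0$, and $o(|z|)$ at infinity. On $[0,\infty)$ it is strictly concave and increases from $0$ to $\infty$.

Let $\tilde\xi$ be the RMI with intensity $\alpha(dx)\rho(dv)$. This is the case $\nu_t=t\rho$ of RLP, which includes both of their examples. For bounded $f$ with $\operatorname{Re}f\ge0$,

$$E[e^{-\tilde\xi(f)}]=\exp\Big\{-\int\psi(f(x))\alpha(dx)\Big\}.$$

Put $T=\tilde\xi(\mathbb R)$, $S=\int x\,\tilde\xi(dx)$, $\tilde\varphi=\tilde\xi/T$ and $M=M_\alpha=S/T$.

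We absorb the total mass into $\rho$ and take $\alpha$ to be a probability measure. Our negative results therefore hold for each value of the total mass separately. One can write $M=\sum_j\tilde p_jX_j$, where the $\tilde p_j$ are the ranked normalized jumps and the $X_j$ are i.i.d. from $\alpha$, independently of the jumps.

For an open interval $I$, let $\mathscr P(I)$ be the set of nondegenerate probability measures with compact support in $I$. For such an $\alpha$, the variable $S-\sigma T$ has infinite Lévy measure, hence no atoms [Sato (1999), Theorem 27.4]. Thus $\mathbb F_\alpha$ is continuous. The inversion formula of Gurland (1948), used as in RLP, gives

$$\mathbb F_\alpha(\sigma)=\frac12+\frac1{2\pi i}\lim_{\varepsilon\downarrow0,\,R\uparrow\infty}\int_{\varepsilon<|t|<R}\exp\Big\{-\int\psi(it(x-\sigma))\alpha(dx)\Big\}\frac{dt}t.\tag{2}$$

A functional $\Phi$ on $\mathscr P(I)$ is said to have a *closed form with $N$ integrals* if

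$$\Phi(\alpha)=G\Big(\int h_1\,d\alpha,\dots,\int h_N\,d\alpha\Big),\qquad\alpha\in\mathscr P(I),$$

where the $h_j$ are real Borel functions, bounded on compact subsets of $I$. The function $G$ is arbitrary.

We call $\rho$ *gamma* if $\rho(dv)=ae^{-bv}v^{-1}dv$ with $a,b>0$. Then $\tilde\varphi$ is a Dirichlet process with parameter $a\alpha$. We call $\rho$ *polystable of order $d$* if

$$\rho(dv)=\sum_{j=1}^Jq_j(\log v)\,v^{-1-\gamma_j}\,dv,\qquad d=\sum_{j=1}^J(1+\deg q_j).\tag{3}$$

Here the $\gamma_j$ are distinct complex numbers with $0<\operatorname{Re}\gamma_j<1$, and the $q_j$ are nonzero complex polynomials such that the sum is nonnegative.

Order one means stable. The class also contains finite sums of stable Lévy measures, and the densities $v^{-1-\gamma}(1+\cos\log v)$ and $v^{-1-\gamma}\log^2v$. It enters through the following elementary fact.

PROPOSITION 1. *The dilates $u\mapsto\psi(yu)$, $y>0$, span a space of finite dimension $d$ if and only if $\rho$ is polystable of order $d$.*

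**3. Closed forms for the distribution function and its quantiles.** By (1), the $p$-quantile of a stable mean is the root $\sigma$ of

$$\int\{\operatorname{sgn}(x-\sigma)-\kappa\}|x-\sigma|^\gamma\alpha(dx)=0,\qquad\kappa=\frac{\tan(\pi\gamma(1/2-p))}{\tan(\pi\gamma/2)}.\tag{4}$$

It is thus an M-quantile of $\alpha$ in the sense of Breckling and Chambers (1988). A formula for one quantile might seem much easier to obtain than a formula for the d.f. In fact the two requirements are equivalent.

PROPOSITION 2. *Fix $\sigma\in\mathbb R$ and $p\in(0,1)$. The following are equivalent:*

(i) *$\alpha\mapsto\mathbb F_\alpha(\sigma)$ has a closed form on $\mathscr P(\mathbb R)$.*

(ii) *$\alpha\mapsto\mathbb 1\{\mathbb F_\alpha(\sigma)=p\}$ has a closed form on $\mathscr P(\mathbb R)$.*

(iii) *$\rho$ is polystable.*

*If the order is $d$, then $2d$ integrals suffice in* (i), *and at least $d$ are needed in* (ii). *One integral suffices in* (ii) *if and only if $\rho$ is stable.*

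In particular, suppose that the prior median of the mean is characterized, for all $\alpha\in\mathscr P(\mathbb R)$, by an equation $\int h(x,\sigma)\alpha(dx)=0$ with $h(\cdot,\sigma)$ Borel and locally bounded. Then $\rho$ is stable.

**4. Closed forms for integral transforms.** Every moment of $M$ is a polynomial in finitely many moments of $\alpha$. Hence $E[k(M)]$ has a closed form, for every $\rho$, when $k$ is a polynomial.

Two further identities hold when $f$ takes its values in a compact subset of the open right half-plane. In the gamma case there is the Markov–Krein identity

$$E[\tilde\varphi(f)^{-a}]=\exp\Big\{-a\int\log f\,d\alpha\Big\}.\tag{5}$$

For every $\rho$, Frullani's integral gives

$$E[\log\tilde\varphi(f)]=\int_0^\infty\Big[e^{-\psi(u)}-\exp\Big\{-\int\psi(uf)\,d\alpha\Big\}\Big]\frac{du}u.\tag{6}$$

Take $f(x)=x$ on $I=(0,\infty)$. Then (5) is a closed form with one integral. By Proposition 1, (6) is a closed form with $d$ integrals when $\rho$ is polystable of order $d$. The next result shows that no other Lévy measure has such an identity.

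PROPOSITION 3. *Let the real function $k$ satisfy one of the following conditions:*

(a) *$k$ is infinitely differentiable on an open interval $I$ and is not a polynomial.*

(b) *$k$ is bounded and Borel on $I=\mathbb R$ and is not Lebesgue almost everywhere constant.*

*If $\alpha\mapsto E[k(M_\alpha)]$ has a closed form with $N$ integrals on $\mathscr P(I)$, then $\rho$ is either gamma or polystable of order at most $N$.*

By taking real and imaginary parts, this covers the characteristic function at one nonzero point, and a Stieltjes transform of any positive order at one point outside $I$. Together with (5) and (6), it shows that an identity of type (a) with a single integral exists exactly for the Dirichlet and normalized stable processes.

For analytic $k$ the classification can be completed. Apart from polynomials, all closed forms come from (5) and (6) by differentiation and linear combination.

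PROPOSITION 4. *Let $k$ be real analytic on an open interval $I$. Then $E[k(M_\alpha)]$ has a closed form on $\mathscr P(I)$ if and only if one of the following holds:*

(i) *$k$ is a polynomial.*

(ii) *$\rho$ is polystable and $k'$ is a rational function.*

(iii) *$\rho(dv)=ae^{-bv}v^{-1}dv$, and $k$ is a polynomial plus a finite complex linear combination of functions $(z-x)^{-a-l}$, with $z\in\mathbb C\setminus I$ and $l\in\{0,1,2,\dots\}$.*

In (iii), any branch that is continuous on $I$ may be used.

**5. Two illustrative examples.**

5.1. *The generalized Dirichlet process.* The first example of RLP, with total mass $a$, corresponds to

$$\rho(dv)=a\,\frac{1-e^{-\gamma v}}{e^v-1}\,\frac{dv}v,\qquad\gamma>0.$$

A Lévy measure with finite first moment is never polystable. Indeed, every combination of dilates of $\psi$ is then $O(u)$ at zero, whereas under (3) one such combination is $u^{\gamma_1}$. Comparing the behavior at zero and at infinity shows that the present $\rho$ is gamma only for $\gamma=1$.

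Hence, for every $\gamma\ne1$ and $a>0$, there is no closed form for the d.f., for any quantile equation, or for any transform covered by Proposition 3. For $\gamma=1$ the d.f. still has no closed form, in spite of (5).

The same negative conclusions hold for every $\rho$ that is not gamma and has $E[T]<\infty$. This includes the generalized gamma densities $av^{-1-\gamma}e^{-bv}$, with $0<\gamma<1$ and $b>0$, and in particular the normalized inverse Gaussian process.

5.2. *A sum of two stable subordinators.* Let $\psi(u)=c_1u^\gamma+c_2u^{2\gamma}$, with $0<\gamma<1/2$, $c_1\ge0$ and $c_2>0$. Set

$$B_j=c_j\int\{i(x-\sigma)\}^{j\gamma}\alpha(dx),\qquad j=1,2.$$

The substitution $s=t^\gamma$ in (2) gives $\mathbb F_\alpha(\sigma)=1/2+(\pi\gamma)^{-1}\operatorname{Im}L$, where

$$L=\int_0^\infty(e^{-B_1s-B_2s^2}-e^{-s^2})\frac{ds}s.$$

At $B_1=0$ one has $L=-\frac12\log B_2$, and $\partial L/\partial B_1$ is a Gaussian integral. Therefore

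$$\mathbb F_\alpha(\sigma)=\frac12-\frac{\arg B_2}{2\pi\gamma}-\frac1{\gamma\sqrt\pi}\operatorname{Im}\int_0^{B_1/(2\sqrt{B_2})}e^{y^2}\operatorname{erfc}(y)\,dy.$$

This is a closed form with four real integrals. For $c_1=0$ it reduces to (1) with index $2\gamma$.

## APPENDIX

Two of the proofs use the following observation.

(S) Let $\Gamma$ be a continuous map from an open subset of a Euclidean space into $\mathbb R^{\mathbb N}$, and let $\mathsf m$ be a finite complex measure on its domain. Suppose that the image of $\mathsf m$ under each finite set of coordinates of $\Gamma$ is zero. Then its image under $\Gamma$ is zero, and so $\mathsf m(\Gamma^{-1}(\Gamma(K)))=0$ for every compact $K$.

PROOF OF PROPOSITION 1. Suppose that the dilates span a space of dimension $d$. In the variable $\log u$, this is a translation invariant space of smooth functions. It is therefore the solution space of a linear differential equation of order $d$ with constant coefficients. Thus

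$$\psi(u)=\sum_j\tilde q_j(\log u)u^{\gamma_j}\tag{A.1}$$

with distinct $\gamma_j$ and nonzero polynomials $\tilde q_j$. The complex span of the dilates of any function (A.1) has the basis $u^{\gamma_j}\log^lu$, $0\le l\le\deg\tilde q_j$. Every member of our span vanishes at $0+$ and is $o(u)$ at infinity, so $0<\operatorname{Re}\gamma_j<1$.

Now differentiate repeatedly in $\gamma$ the identity

$$\int_0^\infty(1-e^{-uv})v^{-1-\gamma}dv=\frac{\Gamma(1-\gamma)}\gamma u^\gamma.$$

It follows that the density $q(\log v)v^{-1-\gamma}$ has exponent $\tilde q(\log u)u^\gamma$, where $q\mapsto\tilde q$ is a linear bijection of polynomials that preserves degrees. By uniqueness of Laplace transforms, applied to $\psi'$, (A.1) and (3) are equivalent. This proves both implications. □

PROOF OF PROPOSITION 2. By translation, assume $\sigma=0$. Under (iii), Proposition 1 gives $\psi(ux)=\sum_{j=1}^dc_j(u)e_j(x)$ for $u,x\ge0$, with continuous $e_j$. The $2d$ integrals of $e_j(x^+)$ and $e_j(x^-)$ then determine the laws of the independent variables $\tilde\xi(x^+)$ and $\tilde\xi(x^-)$. This proves (i). Clearly (i) implies (ii), and in the stable case (4) gives (ii) with one integral.

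It remains to show that (ii), with functions $h_1,\dots,h_N$, makes any $N+1$ dilates of $\psi$ linearly dependent.

*Step 1: perturbations that preserve the quantile.* The set $\mathscr L=\{\alpha\in\mathscr P(\mathbb R):\mathbb F_\alpha(0)=p\}$ is invariant under the maps $x\mapsto cx$, $c>0$. So, for each $c$, membership in $\mathscr L$ is also determined by the integrals of the functions $h_j(cx)$.

Let $H_c\subset L^\infty(-1,1)$ be the span of $1,x,h_1(cx),\dots,h_N(cx)$. Put $H_*=\bigcap_{c>0}H_c$ and

$$H=\{f(x)+g(-x):f,g\in H_*\}.$$

The space $H_*$ is invariant under $f\mapsto f(\lambda\,\cdot)$ for $0<\lambda\le1$. Hence $H$ is invariant for $0<|\lambda|\le1$. The odd members of $H$ are odd parts of members of $H_1$, so they form a space of dimension at most $N+1$.

Write $\perp$ for annihilators in the real space $C_c^\infty(-1,1)$. Since the $H_c$ are finite dimensional, $H_*=H_{c_1}\cap\dots\cap H_{c_n}$ for some $c_1,\dots,c_n$, and

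$$H^\perp\subset H_*^\perp=H_{c_1}^\perp+\dots+H_{c_n}^\perp.$$

Take a uniform law, translate it so that its mean has $p$-quantile zero, and dilate it. This gives a uniform law $\alpha\in\mathscr L$ whose support contains $[-1,1]$. Given $\eta_0,\dots,\eta_r\in H^\perp$, add their components in $H_{c_1}^\perp,\dots,H_{c_n}^\perp$ one space at a time. Each addition preserves membership in $\mathscr L$, so

$$\alpha(dx)+\sum_{j=0}^rs_j\eta_j(x)\,dx\in\mathscr L\quad\text{for all sufficiently small real }s_j.\tag{A.2}$$

*Step 2: a vanishing image measure.* For $\eta\in H^\perp$, define

$$\Psi(t)=\int\psi(itx)\alpha(dx),\qquad\chi_\eta(t)=\int\psi(itx)\eta(x)\,dx,\qquad Q(t)=\int\frac{t^2v^2}{1+t^2v^2}\rho(dv).$$

The function $1-y^{-1}\sin y$ is bounded below by a positive multiple of $y^2/(1+y^2)$. Hence $\operatorname{Re}\Psi\ge\delta Q$ for some $\delta>0$.

Since $\eta$ annihilates $1$ and $x$, its Fourier transform satisfies $|\hat\eta(y)|\le Cy^2/(1+y^2)^2$, and $\chi_\eta(t)=-\int\hat\eta(tv)\rho(dv)$. Consequently,

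$$|\chi_\eta(t)|\le\tfrac12C\,tQ'(t)\le CQ(t).$$

By (2) and (A.2),

$$\int_{\mathbb R}\Big(\exp\Big\{-\sum_{j=0}^rs_j\chi_{\eta_j}(t)\Big\}-1\Big)e^{-\Psi(t)}\frac{dt}t=0$$

for small real $s_j$. For small complex $s_j$, the integrand is dominated by a multiple of the integrable function $|Q'|e^{-\delta Q/2}$. The identity therefore extends to these $s_j$. Differentiating at $s_0=0$ gives

$$\int\exp\Big\{-\sum_{j=1}^rs_j\chi_{\eta_j}\Big\}\,d\mathsf m_{\eta_0}=0,\qquad\mathsf m_{\eta_0}(dt)=\chi_{\eta_0}(t)e^{-\Psi(t)}\frac{dt}t.\tag{A.3}$$

The measure $\mathsf m_{\eta_0}$ is finite, and each $|\chi_\eta|$ has an exponential moment under $|\mathsf m_{\eta_0}|$.

The even and odd parts of $\eta$ belong to $H^\perp$, and they produce the functions $\operatorname{Re}\chi_\eta$ and $i\operatorname{Im}\chi_\eta$. Let $\Gamma(t)$ list $\operatorname{Re}\chi_\eta(t)$ and $\operatorname{Im}\chi_\eta(t)$ as $\eta$ runs through a countable $L^1$-dense subset of $H^\perp$. By (A.3) and uniqueness of moment generating functions, (S) applies to $\Gamma$ and each $\mathsf m_{\eta_0}$.

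*Step 3: coincidences of $\Gamma$.* Suppose that $\Gamma^{-1}(\Gamma(t))=\{t\}$ for all $t$ larger than some $t_0>0$. By (S), every $\mathsf m_{\eta_0}$ vanishes on $(t_0,\infty)$. Since $e^{-\Psi}$ has no zeros, every $\chi_{\eta_0}$ vanishes there. Then $\Gamma$ is constant on $(t_0,\infty)$, a contradiction.

So there are pairs $t\ne t'$ with $\Gamma(t)=\Gamma(t')$, $|t'|\le|t|$ and $|t|$ arbitrarily large. For such a pair put $f(x)=\psi(itx)$ and $\lambda=t'/t$. The function $f-f(\lambda\,\cdot)$ annihilates $H^\perp$, and therefore belongs to $H+iH$.

If $\lambda=-1$, this says that $\operatorname{Im}f\in H$. If $|\lambda|<1$, telescoping gives $f-f(\lambda^n\cdot)\in H+iH$, and letting $n\to\infty$ again gives $\operatorname{Im}f\in H$. By the invariance of $H$, the odd function $\operatorname{Im}\psi(it\,\cdot)$ thus belongs to $H$ for every real $t$.

*Step 4: conclusion.* Take distinct $y_0,\dots,y_N>0$. By Steps 1 and 3, the $N+2$ functions $x$ and $\operatorname{Im}\psi(iy_jx)$ are linearly dependent on every interval $[-R,R]$. The spaces of relations decrease with $R$, so the functions are dependent on $\mathbb R$. The coefficient of $x$ in a relation is zero, because $\psi(z)=o(|z|)$.

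Hence some nontrivial combination $\chi(z)=\sum_jb_j\psi(y_jz)$ is real on the imaginary axis. By Schwarz reflection it extends to an entire function that is $o(|z|)$. Thus $\chi\equiv\chi(0)=0$, and Proposition 1 completes the proof. □

PROOF OF PROPOSITION 3. Write $w=v/(T+v)$, and note that

$$E\int w\,\rho(dv)=\int_0^\infty\psi'(u)e^{-\psi(u)}du=1.$$

For a finitely supported probability measure $\beta$ and an integer $m\ge0$, define a finite signed measure on $(0,1)$ by

$$\mu_{\beta,m}(B)=E\Big[M_\beta^m\int w\,\mathbb 1_B(w)\rho(dv)\Big].$$

Here $T$ and $M_\beta$ come from the same RMI. Let $\mathscr M_m$ be the span of these measures as $\beta$ varies. Translating $\beta$ by $z$ replaces $M_\beta$ by $M_\beta+z$, and expansion in $z$ shows that $\mathscr M_{m-1}\subset\mathscr M_m$. Put $\mathscr M=\bigcup_m\mathscr M_m$.

The space $\mathscr M$ does not involve $k$. It describes the joint law of a size-biased atom and the normalized remainder, and it has dimension one when these are independent. Proposition 3 follows from the next two statements.

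PROPOSITION A1. *Under the hypotheses of Proposition 3, $\dim\mathscr M\le N$.*

Consider case (a) first, and put $\Phi(\alpha)=E[k(M_\alpha)]$. Only the following consequence of the closed form will be used.

(R) For every finite $A\subset I$ there is a subspace $V_A$, of codimension at most $N$ among the signed measures on $A$ with total mass zero, such that $\Phi(\alpha+\eta)=\Phi(\alpha)$ whenever the probability measure $\alpha$ has support $A$ and $\eta\in V_A$ is small.

For the moment, allow $\alpha$ to be any nonzero finite measure with finite support in $I$. Adding $s\delta_x$ to $\alpha$ adds $(x\zeta_s,\zeta_s)$ to $(S,T)$, where $\zeta$ is an independent subordinator with Lévy measure $\rho$. The compensation formula for its jumps gives

$$\Phi(\alpha+s\delta_x)-\Phi(\alpha)=\int_0^sg_{\alpha+r\delta_x}(x)\,dr,$$

where

$$g_\alpha(x)=E\int[k(wx+(1-w)M_\alpha)-k(M_\alpha)]\rho(dv).$$

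The last integrand is bounded by a multiple of $w$, and $E\int w\,\rho(dv)=1/\alpha(\mathbb R)$. Realize the atoms of $\tilde\xi$ as independent subordinators evaluated at the masses of $\alpha$. Dominated convergence then shows that $g_\alpha(x)$ is continuous in these masses, also where some of them vanish. Hence $g_\alpha$ is the gradient of $\Phi$ with respect to the masses.

By (R) and continuity, $g_\alpha$ annihilates $V_A$ for every probability measure $\alpha$ on $A$. Linear independence modulo constants can be detected on a finite set. So the functions $g_\alpha$, for all finitely supported probability measures on $I$, span a space of dimension at most $N$ modulo constants. For $c\in I$, the sequences $(g_\alpha^{(n+1)}(c))_{n\ge0}$ therefore span a space $\mathscr S_c$ of dimension at most $N$.

Let $\alpha$ be the image of $\beta$ under $x\mapsto c+\varepsilon x$, with $\varepsilon$ small. Then

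$$g_\alpha^{(n+1)}(c)=E\int w^{n+1}k^{(n+1)}(c+\varepsilon(1-w)M_\beta)\rho(dv).$$

Differentiate $m$ times at $\varepsilon=0$. Since $\mathscr S_c$ is closed under coordinatewise limits,

$$\Big(k^{(m+n+1)}(c)\int w^n(1-w)^m\mu(dw)\Big)_{n\ge0}\in\mathscr S_c,\qquad\mu\in\mathscr M_m.\tag{A.4}$$

Corominas and Sunyer Balaguer (1954) proved that a $C^\infty$ function on an interval is a polynomial if, at each point, one of its derivatives vanishes. We can thus choose $c$ at which no derivative of $k$ vanishes. A finite signed measure on $(0,1)$ is determined by its moments, so (A.4) embeds $\mathscr M_m$ in $\mathscr S_c$. The spaces $\mathscr M_m$ increase, whence $\dim\mathscr M\le N$.

For case (b) we use the invariance of the Cauchy law under averaging, as Yamato (1984) did for Dirichlet means. Let $\mathsf C$ be the standard Cauchy law and $\mathsf C_R$ its conditioning to $[-R,R]$, $R\ge1$. The function $k_*=k*\mathsf C$ is bounded and smooth. It is not constant, by Wiener's Tauberian theorem, since the characteristic function of $\mathsf C$ has no zeros. So $k_*$ satisfies (a), and it suffices to prove (R) for $\Phi_*(\alpha)=E[k_*(M_\alpha)]$.

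The functional

$$\Phi_R(\alpha)=\Phi(\alpha*\mathsf C_R)=E\Big[k\Big(\sum_j\tilde p_jX_j+\sum_j\tilde p_jY_j\Big)\Big],$$

where the $Y_j$ are i.i.d. from $\mathsf C_R$ and independent of everything else, has a closed form with the $N$ functions $h_j*\mathsf C_R$.

Condition on $(\tilde p_j)$ and let $R\to\infty$. The characteristic function $\phi_R$ of $\mathsf C_R$ satisfies $0\le1-\phi_R(t)\le2|t|$. By dominated convergence for products, $\sum_{j\ge2}\tilde p_jY_j$ converges weakly to a Cauchy law of scale $1-\tilde p_1$. Also, $\tilde p_1Y_1$ converges in total variation to an absolutely continuous law, the Cauchy law of scale $\tilde p_1$. Their sum therefore converges to $\mathsf C$ in total variation. It follows that $\Phi_R\to\Phi_*$ uniformly in $\alpha$.

For a finite set $A$, the subspaces that (R) assigns to $\Phi_R$ converge along a subsequence to a subspace $V_A$ of codimension at most $N$. Approximate a small $\eta\in V_A$ by members $\eta_R$ of these subspaces. Since $\Phi_*$ is continuous in the masses,

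$$\Phi_*(\alpha+\eta)=\lim\Phi_R(\alpha+\eta_R)=\lim\Phi_R(\alpha)=\Phi_*(\alpha).$$

This proves Proposition A1.

PROPOSITION A2. *If $\rho$ is not gamma and $\dim\mathscr M\le N$, then $\rho$ is polystable of order at most $N$.*

Take distinct $y_0,\dots,y_N>0$. There are real $b_j$, not all zero, such that the bounded function $\sum_jb_jy_j/(1-w+y_jw)$ annihilates $\mathscr M$. Put $\chi(u)=\sum_jb_j\psi(y_ju)$. By Proposition 1, it suffices to prove that $\chi'=0$.

The inequality $\psi(yu)\le(1\vee y)\psi(u)$ gives $\int_0^\infty e^{-\psi}|\chi'|\,du<\infty$. Hence

$$Z=\int_0^\infty e^{-uT}\chi'(u)\,du=\sum_jb_j\int\frac{y_jv}{T+y_jv}\rho(dv)$$

is integrable. By the choice of the $b_j$, $E[ZM_\beta^m]=0$ for all $\beta$ and $m$. Polynomial approximation yields $E[Z\log M_\beta]=0$ whenever $\beta$ has finite support in $(0,\infty)$.

Let $\beta$ have masses $\beta_1,\dots,\beta_n$ at distinct points $1+r_1,\dots,1+r_n$, where $r_j>0$, and mass $1-\sum\beta_j>0$ at $1$. Differentiating with respect to the location of the last atom gives $E[Z\tilde\xi(\{1\})/S]=0$. On writing $1/S=\int_0^\infty e^{-tS}dt$, this becomes

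$$\int_{(0,\infty)^2}\exp\Big\{-\sum_{j=1}^n\beta_jD_{r_j}(u,t)\Big\}\mathsf m(du\,dt)=0,$$

where

$$D_r(u,t)=\psi(u+t+rt)-\psi(u+t),\qquad\mathsf m(du\,dt)=\psi'(u+t)e^{-\psi(u+t)}\chi'(u)\,du\,dt.$$

The measure $\mathsf m$ is finite, the $D_r$ are nonnegative, and $(\beta_j)$ ranges over an open set. By uniqueness of Laplace transforms, (S) applies to $\mathsf m$ and $\Gamma=(D_r)$, with $r$ running through the positive rationals.

We next find the fibers of $\Gamma$. Let $\mathscr G$ be the group of increasing affine maps $A$ for which $\psi\circ A-\psi$ is constant near $+\infty$. By analyticity, $\Gamma(u,t)=\Gamma(u',t')$ if and only if $u'=Au$ for some $A\in\mathscr G$ of slope $t'/t$. If $\mathscr G$ is trivial, then $\Gamma$ is injective. In that case (S) gives $\mathsf m=0$, and so $\chi'=0$.

Suppose that $\mathscr G$ is not trivial. It contains no proper translation, since $\psi'$ is strictly decreasing. Commutators of affine maps are translations, so $\mathscr G$ is commutative, and its members have a common fixed point $-b$. They have the form $Au=\lambda(u+b)-b$.

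If $\lambda>1$, then $\psi(Au)-\psi(u)$ equals a positive constant for all $u>\max(0,-b)$, again by analyticity. Were $b\le0$, letting $u\downarrow-b$ would make this constant zero. Thus $b>0$, and $(u+b)\psi'(u)$ is invariant under $A$ on $(0,\infty)$. In particular, it is bounded.

The slopes of the members of $\mathscr G$ form a multiplicative group. If this group were dense, $(u+b)\psi'(u)$ would be constant and $\rho$ would be gamma. So $\mathscr G$ is generated by one map $A$, of slope $\lambda>1$. For some $q\in(0,1)$ and all $u>0$,

$$e^{-\psi(Au)}=qe^{-\psi(u)},\qquad\psi'(Au)=\lambda^{-1}\psi'(u).$$

Let $K\subset(0,A(0))\times(0,\infty)$ be compact. Then $\Gamma^{-1}(\Gamma(K))$ is the disjoint union of the images of $K$ under $(u,t)\mapsto(A^nu,\lambda^nt)$, $n\ge0$. By (S) and a change of variables,

$$\int_K\psi'(u+t)e^{-\psi(u+t)}\Sigma(u)\,du\,dt=0,\qquad\Sigma(u)=\sum_{n\ge0}(q\lambda)^n\chi'(A^nu).$$

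Since $|\psi'(z)|\le\psi'(\operatorname{Re}z)\le C/\operatorname{Re}z$, the series converges locally uniformly for $\operatorname{Re}u>0$. Its sum is holomorphic and vanishes on $(0,A(0))$, hence everywhere. Finally,

$$\chi'(u)=\Sigma(u)-q\lambda\Sigma(Au)=0.$$

This proves Proposition A2, and with it Proposition 3. □

PROOF OF PROPOSITION 4. We begin with sufficiency. Given $z\in\mathbb C\setminus I$, choose $\omega$ with $|\omega|=1$ such that $f(x)=\omega(z-x)$ has positive real part on $I$. Insert this $f$ in (5) or (6) and differentiate in $z$. Differentiation under the integrals is legitimate, since they converge absolutely and locally uniformly in $z$.

By (A.1) in the polystable case, and directly in the gamma case, each derivative of the right-hand side is determined by finitely many integrals of $\alpha$. This gives closed forms for $(z-x)^{-a-l}$ in the gamma case, and for $\log(z-x)$ and $(z-x)^{-l-1}$ in the polystable case. Linear combinations with polynomials yield all the functions listed.

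For necessity, suppose that $k$ is not a polynomial and that $E[k(M_\alpha)]$ has a closed form. By Proposition 3, $\rho$ is gamma or polystable. Writing $\rho(dv)=\ell(v)\,dv/v$, we have

$$\mu_{\beta,m}(dw)=E\Big[M_\beta^m\,\ell\Big(\frac{Tw}{1-w}\Big)\Big]\frac{dw}{1-w}.\tag{A.5}$$

In the gamma case, the choice $\beta=\delta_1$ shows that $(1-w)^{a-1}dw$ belongs to every $\mathscr M_m$.

In the polystable case of order $d$, (A.5) places $\mathscr M$ inside the $d$-dimensional space of measures $g(w/(1-w))\,dw/(1-w)$, with $g$ in the span of the dilates of $\ell$. By Proposition A2, $\mathscr M$ is this whole space. So $w^{-\gamma_1}(1-w)^{\gamma_1-1}dw$ belongs to $\mathscr M_m+i\mathscr M_m$ for all $m$ at least some $m_0$.

Fix $c\in I$, insert these measures in (A.4), and evaluate the beta integrals. After removing nonzero factors that depend only on $m$ or only on $n$, we find that the Hankel matrix $(\tau_{m+n})_{m\ge m_0,\,n\ge0}$ has finite rank. Here

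$$\tau_j=\frac{k^{(j+1)}(c)}{\Gamma(\theta+j)},$$

with $\theta=a+1$ and $m_0=0$ in the gamma case, and $\theta=1$ in the polystable case.

By Kronecker's theorem, a sequence whose Hankel matrix has finite rank has a rational generating function [Gantmacher (1959), Chapter XV]. Hence, for large $j$, $\tau_j=\sum_iP_i(j)\zeta_i^j$, a finite sum with polynomials $P_i$ and nonzero $\zeta_i\in\mathbb C$. Near $y=0$,

$$k'(c+y)=\sum_{j\ge0}\Gamma(\theta+j)\tau_j\frac{y^j}{j!}=\text{polynomial}+\Gamma(\theta)\sum_iP_i\Big(y\frac d{dy}\Big)(1-\zeta_iy)^{-\theta}.$$

Thus, near $c$, $k'$ is a polynomial plus a combination of the functions $(z_i-x)^{-\theta-l}$, with $l\ge0$ and $z_i=c+1/\zeta_i$. Since $k'$ is analytic on $I$, no $z_i$ that occurs lies in $I$, and the expression holds throughout $I$. For $\theta=1$ this is (ii). For $\theta=a+1$, integration gives (iii). □
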